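# A CONVEX EMBEDDING DOMAIN METHOD FOR THE INVERSE DIRICHLET OBSTACLE PROBLEM FOR LAPLACE'S EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An obstacle on which a harmonic function with positive outer boundary values vanishes is to be identified from one measurement with noise level $\delta$. An explicit penalty on the state, depending on $\delta$, is added to the least squares functional. The resulting shape optimization problem has the same infimum as a strictly convex problem on a fixed domain. We prove that the solution of this convex problem converges in $H^1$ to the true state as $\delta\to0$. The topology of the obstacle need not be known. The obstacle must lie in a given compact set, enclose no cavities and be regular for the Dirichlet problem. For $C^\infty$ obstacles the error is $O(|\log\delta|^{-s})$ for every $s$.

AMS (MOS) subject classification: 49Q10, 35R30, 65J20

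## 1. Introduction and motivation

This paper is concerned with the shape identification problem

$$(\mathcal P)\quad\begin{cases}\min\ \|Tu-z^\delta\|^2+\delta R(u)\\ \text{subject to } D\in\mathcal S,\\ \quad\Delta u=0\ \text{ in }\hat\Omega\setminus D,\qquad u=0\ \text{ on }D,\qquad u=b\ \text{ on }\partial\hat\Omega .\end{cases}$$

Here $\hat\Omega$ is a fixed domain, $\mathcal S$ is a class of obstacles, and $b>0$. The operator $T$ observes the state away from the obstacle, $z^\delta$ is a measurement with error at most $\delta$, and $R$ is a penalty.

Kunisch and Peichl [16] were led to such problems by the task of locating the inner wall of a steel furnace from temperature readings. If that wall is an isotherm, the Kirchhoff transformation reduces their model to Laplace's equation. They extend the state by zero to a fixed domain, so that the flux through the unknown boundary becomes a Lagrange multiplier, and they express the shape gradient through multipliers. The minimization over shapes remains nonconvex, and their computations rely on a coarse-to-fine strategy. We show that on the fixed domain the nonconvexity can be removed without losing the solution.

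Take an integrand $\Psi$ that becomes steeper as $\delta\to0$, let $M_ru$ be the mean of $u$ over balls of a small radius $r$, and put

$$R(u)=\int\Psi(u)+\Psi(\max\{M_ru,\sqrt r\})\,dx .$$

Under the assumptions of Section 2, problem $(\mathcal P)$ relaxes without a gap to a strictly convex problem (Theorem 3.1). The main results are the following.

* For every obstacle in a known compact set that has no cavities and is regular for the Dirichlet problem, the solutions of the convex problem converge to the true state. Their sublevel sets recover the obstacle (Theorem 4.1). No initial guess, curvature bound or knowledge of the topology is used.
* For $C^\infty$ obstacles the error is $O(|\log\delta|^{-s})$ for every $s$, although smoothness is not penalized (Theorem 5.1). For a smooth furnace wall with constant outer temperature the first term of $R$ suffices (Corollary 5.1).
* Every fixed penalty $\int\Theta(u)\,dx$, with $\Theta\in C^1$ convex and $\Theta'(0)>0$, fails for some smooth wall, even with exact data (Theorem 6.1).

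These results are asymptotic. The weights are very steep, and we make no claim about numerical efficiency. Volume sources are not treated.

Relaxed Dirichlet problems were introduced into shape optimization by Buttazzo and Dal Maso [6]. The convexity of the relaxed set of states for nonnegative data goes back to Chipot and Dal Maso [9], and Section 3 contains little that is new. The difficulty is that relaxation destroys identifiability. If $U$ is the true state, then $\max\{U,t\}$ is a relaxed state with the same data for every small $t>0$. The contribution of this paper is a convex penalty that selects $U$.

Logarithmic stability under a priori regularity bounds is proved in [2]. Regularization by a cone condition or by the perimeter is analyzed in [8], where the problems to be solved are nonconvex. Results on shape descent such as [12] give convergence towards stationarity. The exterior approach [5] allows unknown topology, but it alternates between Cauchy problems and level set updates. The tests in [17] decide, one test domain at a time, whether the state can be continued analytically.

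Convex formulations are known for coefficient problems. Klibanov [15] uses prescribed Carleman weights to make a functional convex on a bounded set. Harrach [14] reduces the Calderón problem with finitely many unknowns and sufficiently many measurements to a semidefinite program, with weights that decrease with depth. The lifting in [1] rests on a source condition that is verified there for a model with internal data. We borrow the ideas of steep weights and of dual certificates from these works. Here, however, the weight must be constant on the unknown boundary, so it cannot be prescribed and has to be generated by the state itself. We know of no earlier convex problem that recovers a general obstacle from one measurement.

A simple example explains the mechanism. On $(0,1)$ the true state is $U=(x-a)_+/(1-a)$, and the relaxed states are nonnegative convex functions. Among those that agree with $U$ near $x=1$, the function $U$ is the smallest, so any strictly increasing penalty selects it. In higher dimensions $v=u-U$ is only subharmonic outside the obstacle and may be negative. Convexity still gives

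$$\int\Psi(u)-\Psi(U)\,dx\ge\int\Psi'(U)\,v\,dx .$$

The right side is nonnegative if, outside the obstacle, $\Psi'(U)=\Delta W$ for some $W\ge0$ with zero Cauchy data on the obstacle. This is an ill-posed Cauchy problem with a sign constraint. For steep $\Psi$, and away from critical points of $U$, it can be solved with very high accuracy, because $\Psi'(U)$ is a Carleman weight. The second term of $R$ takes care of the critical points.

Section 2 contains the precise formulation and Section 3 the convex problem. Convergence is proved in Section 4 and the rate in Section 5. Section 6 treats fixed penalties. Two technical proofs are placed in the appendix.

## 2. Problem formulation

We work in $\mathbb R^d$ or in the cylinder $\mathbb R\times(\mathbb R/2\mathbb Z)^{d-1}$, with $d\ge2$. A compact set is called *smooth* if it is the closure of a nonempty open set with $C^\infty$ boundary. We fix

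* a bounded connected open set $\hat\Omega$ with $C^\infty$ boundary,
* a function $b\in C^\infty(\partial\hat\Omega)$ with $0<b\le1$,
* a smooth compact set $E$ and an open set $G$ with $E\subset G\Subset\hat\Omega$.

The class $\mathcal S$ consists of the nonempty compact sets $D\subset E$ with two properties. Every component of $\hat\Omega\setminus D$ has boundary points on $\partial\hat\Omega$, and every point of $\partial D$ is regular for the Dirichlet problem in $\hat\Omega\setminus D$. In the plane this admits cracks, for example.

For $D\in\mathcal S$ let $u_D$ be the state in $(\mathcal P)$. It is continuous and subharmonic in $\hat\Omega$, and it is positive and nonconstant on every component of $\hat\Omega\setminus D$. If $D$ is smooth, then $u_D$ is smooth up to $\partial D$ from outside. By Hopf's lemma its gradient does not vanish there, and $u_D$ is comparable to $\operatorname{dist}(\cdot,D)$.

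All states belong to the convex set

$$\mathcal K=\{u:\hat\Omega\to[0,1]\ \text{subharmonic, harmonic in }\hat\Omega\setminus E,\ \text{with boundary values } b\}.$$

The observation is a bounded affine map $T$ from $L^2(\hat\Omega)$ into a Hilbert space $Z$. We assume:

**(H)** For every compact $Q\subset\hat\Omega\setminus E$ there are $C,\vartheta>0$ such that $\max_Q|u-\tilde u|\le C\|Tu-T\tilde u\|^\vartheta$ for all $u,\tilde u\in\mathcal K$.

**Example 2.1** (furnace wall). Let $\hat\Omega=(-1,1)\times\mathbb R/2\mathbb Z$ and $0<\nu<\sigma<1$. Put $E=\{|x_1|\le\nu\}$ and $G=\{|x_1|<\sigma\}$, and let $Tu=u|_{\partial G}\in L^2(\partial G)$. Every continuous $\gamma$ with $0<\gamma\le\nu$ defines an obstacle $D=\{|x_1|\le\gamma(x_2)\}\in\mathcal S$. The geometry of [16], with Neumann conditions on $x_2=0$ and $x_2=1$, takes this form after even reflection.

**Example 2.2** (one partial Cauchy pair). Let $\hat\Omega\setminus E$ be connected, let $\Sigma\subset\partial\hat\Omega$ be open and nonempty, and let $Tu=\partial_nu|_\Sigma\in L^2(\Sigma)$.

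Differences of elements of $\mathcal K$ are bounded by $1$, harmonic off $E$ and zero on $\partial\hat\Omega$. In both examples $T$ therefore extends from $\mathcal K$ to a bounded affine map on $L^2(\hat\Omega)$. In Example 2.2, (H) is the interior Hölder stability of the Cauchy problem [3]. In Example 2.1 the trace controls the difference in $\{|x_1|>\sigma\}$, and the three spheres inequality [3] gives (H).

Let $D^*\in\mathcal S$ be the true obstacle, let $U=u_{D^*}$, and assume $\|z^\delta-TU\|\le\delta$. For small $\delta$ put

$$\kappa=|\log\delta|^{1/2},\qquad\beta=(\log\kappa)^{1/2},\qquad r=1/\log\beta,$$

$$\psi(t)=\exp\big(\kappa(e^{\beta t}-1)\big),\qquad\Psi(t)=\int_0^t\psi(\tau)\,d\tau .$$

With $M_ru(x)$ the mean of $u$ over the ball $B(x,r)$, we define

$$R(u)=\int_G\Psi(u)+\Psi(\max\{M_ru,\sqrt r\})\,dx,\qquad J_\delta(u)=\|Tu-z^\delta\|^2+\delta R(u).\tag{2.1}$$

For all fixed $N,\vartheta>0$ we have, as $\delta\to0$,

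$$r\to0,\qquad\beta r^N\to\infty,\qquad\kappa r^N\to\infty,\qquad\delta^\vartheta\psi(1)^N\to0.\tag{2.2}$$

Moreover, for small $\delta$,

$$\kappa\le\psi'/\psi\le\kappa^2\ \text{ on }[0,1],\qquad\psi(\sqrt r)\ge e^\kappa,\qquad\psi(t+\eta)\ge\psi(t)^{\beta\eta}\ \text{ for }t,\eta\ge0.\tag{2.3}$$

The last inequality follows from $e^{\beta(t+\eta)}-1\ge e^{\beta\eta}(e^{\beta t}-1)$.

Throughout, $\delta$ is sufficiently small. The threshold for $\delta$ and the positive constants $c,C$ may depend on $D^*$ and on other fixed quantities. They do not depend on $z^\delta$ or on the element of $\mathcal K$ under consideration, and $c,C$ do not depend on $\delta$.

## 3. A convex embedding domain method

For $u\in\mathcal K$ the distribution $g=\Delta u$ is a nonnegative measure on $E$. If $u=u_D$, it is carried by $\partial D$ and is, up to sign, the multiplier of [16]. We write $g^*=\Delta U$. Passing from states to $\mathcal K$ amounts to keeping the conditions $u\ge0$, $g\ge0$ and dropping the complementarity condition $\int u\,dg=0$.

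We recall some facts of classical potential theory; see, for example, [4]. Let $u_0$ be the harmonic extension of $b$ and $\mathcal G$ the Green operator of $\hat\Omega$. Then $u=u_0-\mathcal Gg$. Testing with a cutoff function gives $g(E)\le C$, and $\mathcal Gg\le1$ gives $\int\mathcal Gg\,dg\le C$. Hence $\mathcal K$ is bounded in $H^1(\hat\Omega)$ and compact in $L^2(\hat\Omega)$. Since $\int U\,dg^*=0$, the energy identity yields

$$\|\nabla(u-U)\|^2_{L^2}=-\int(u-U)\,d(g-g^*)\le\int U\,dg+\int u\,dg^*.\tag{3.1}$$

We also use the mean value formula

$$M_ru=u+k_r*g\quad\text{in }G.\tag{3.2}$$

Here $k_r$ is the fundamental solution of $-\Delta$ minus its mean over balls of radius $r$. It is nonnegative, integrable and supported in $\bar B(0,r)$, and $k_r\ge cr^{2-d}$ on $B(0,3r/4)$.

**Lemma 3.1.** *The set $\{u_D:D\in\mathcal S\}$ is dense in $\mathcal K$ with respect to the $L^2$ norm.*

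This is essentially known [6], [9], and a proof is given in the appendix. We consider

$$(\hat{\mathcal P})\qquad\min J_\delta(u)\quad\text{subject to }u\in\mathcal K .$$

An *approximate solution* is any $u\in\mathcal K$ with $J_\delta(u)\le\inf_{\mathcal K}J_\delta+\delta^2$.

**Theorem 3.1.** *(i) $J_\delta$ is strictly convex on $\mathcal K$ and has a unique minimizer $\hat u$.*

*(ii) $(\mathcal P)$ and $(\hat{\mathcal P})$ have the same infimum. The states of every minimizing sequence for $(\mathcal P)$ converge to $\hat u$ in $L^2$.*

*(iii) Let $u^1\in\mathcal K$ be arbitrary, let $n\ge\delta^{-5}$, and let $\Pi$ be the $L^2$ projection onto $\mathcal K$. Define $u^{j+1}=\Pi(u^j-n^{-1/2}p(u^j))$, where*

$$p(u)=2T_0^*(Tu-z^\delta)+\delta\psi(u)1_G+\delta M_r\big(\psi(M_ru)1_{G\cap\{M_ru>\sqrt r\}}\big)$$

*and $T_0$ is the linear part of $T$. For small $\delta$, the average of $u^1,\dots,u^n$ is an approximate solution.*

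*Proof.* The function $\Psi$ is increasing and strictly convex. Two elements of $\mathcal K$ that agree on $G$ have the same multiplier and hence coincide. So $J_\delta$ is strictly convex. It is continuous on the compact set $\mathcal K$, which gives (i) and, with Lemma 3.1, also (ii).

The function $p(u)$ is a subgradient of $J_\delta$ at $u$, and $\|p(u)\|_{L^2}\le C$ by (2.2). Therefore

$$\|u^{j+1}-\hat u\|_{L^2}^2\le\|u^j-\hat u\|_{L^2}^2-2n^{-1/2}\big(J_\delta(u^j)-J_\delta(\hat u)\big)+C/n .$$

By summation and convexity, the cost of the average exceeds the minimum by at most $Cn^{-1/2}\le\delta^2$. □

We do not assert that $\hat u$ is itself the state of an obstacle. The obstacle will be recovered from sublevel sets.

## 4. Convergence

**Theorem 4.1.** *Assume (H) and let $D^*\in\mathcal S$. Let $u_\delta$ be approximate solutions for data with $\|z^\delta-TU\|\le\delta$. Then, as $\delta\to0$,*

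$$u_\delta\to U\ \text{ in }H^1(\hat\Omega),\qquad\Delta u_\delta\overset{*}{\rightharpoonup}g^*\ \text{ as measures},\qquad M_ru_\delta\to U\ \text{ uniformly on }E .$$

*For every fixed $\tau>0$, the set $D_{\delta,\tau}=\{x\in E:M_ru_\delta(x)\le\tau\}$ contains $D^*$ when $\delta$ is small. In the Hausdorff distance,*

$$\lim_{\tau\to0}\limsup_{\delta\to0}d_H(D_{\delta,\tau},D^*)=0 .$$

The proof is given at the end of the section. For an approximate solution $u$ we use the notation

$$v=u-U,\qquad g=\Delta u,\qquad\rho=\psi(U).$$

Thus $|v|\le1$, and $\Delta v=g$ outside $D^*$. From $J_\delta(u)\le J_\delta(U)+\delta^2\le2\delta^2+\delta R(U)$ we obtain

$$R(u)-R(U)\le2\delta\tag{4.1}$$

and $\|Tu-z^\delta\|^2\le C\delta\psi(1)$. By (2.2) this gives $\|Tu-TU\|\le\delta^{1/4}$. Now (H), (2.2) and (2.3) imply

$$\max_Q\rho|v|\le C\psi(1)\delta^{\vartheta/4}\le e^{-2\kappa}\quad\text{for every fixed compact }Q\subset\hat\Omega\setminus E.\tag{4.2}$$

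For $t>0$ put $G_t=G\cap\{U>t\}$ and

$$A_t=\int_{G_t}\rho|v|\,dx,\qquad I_t=\int_{G_t}\rho\,(k_r*g)\,dx .$$

We consider two cases:

(a) $t>0$ is fixed;

(b) $D^*$ is smooth and $t=\sqrt r$.

In both cases $t\ge\sqrt r$, and $\{U\ge t\}$ has distance greater than $2r$ from $D^*$. Hence $M_rU=U>\sqrt r$ on $G_t$. By convexity and (3.2), on $G_t$ we have

$$\Psi(u)-\Psi(U)\ge\rho v,\qquad\Psi(\max\{M_ru,\sqrt r\})-\Psi(\max\{M_rU,\sqrt r\})\ge\rho\,(v+k_r*g).\tag{4.3}$$

A misplaced multiplier thus costs $I_t$ and can gain at most $2A_t$. The next result shows that the cost dominates.

**Proposition 4.1.** *In cases (a) and (b), every approximate solution satisfies $A_t\le e^{-\kappa}(1+I_t)$.*

*Proof.* Fix a compact neighborhood $E'\subset G$ of $E$ and put $E_t=E'\cap\{U\ge t\}$.

*Step 1: Close to each point there is a ball with much larger weight.* The function $U$ is analytic and nonconstant on each component of $\hat\Omega\setminus D^*$. By compactness, together with Hopf's lemma in case (b), there is an $N$ independent of $\delta$ such that

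$$\max_{1\le|\alpha|\le N}|\partial^\alpha U(x)|\ge c\quad\text{for }x\in E_t .$$

For $x\in E_t$ the ball $B(x,r)$ lies in $G\setminus D^*$, and $|\nabla U|\le C$ on it.

Fix $x\in E_t$, and let $x'$ maximize $U$ on $\bar B(x,r/10)$. The derivative estimates for the nonnegative harmonic function $U(x')-U$ on this ball give $U(x')-U(x)\ge cr^N$. Put

$$\eta=r^{N+1},\qquad\varepsilon=r^{N+2},\qquad B_0=B(x,\varepsilon),\qquad B_1=B(x',\varepsilon).$$

Then $U\le U(x)+\eta$ on $B_0$ and $U\ge U(x)+2\eta$ on $B_1$. In particular $B_1\subset G_t$. With $P=\psi(U(x)+\eta)$ it follows from (2.2) and (2.3) that

$$P\ge e^\kappa,\qquad\rho\le P\ \text{ on }B_0,\qquad\rho\ge P^{\beta\eta}\ge P^{4/r}\ \text{ on }B_1.\tag{4.4}$$

*Step 2: Propagation from $B_1$ to $B_0$.* Let $a=\int_{B_1}(|v|+k_r*g)\,dx$. We claim that

$$\int_{B_0}|v|\,dx\le C\varepsilon^{-d}a^r.\tag{4.5}$$

We may assume $a\le1$. On $B_2=B(x',r/2)$ write $v=h-q$, where $h$ is the least harmonic majorant of $v$ and $q\ge0$ is the Green potential of $g$ in $B_2$. Then $|h|\le1$ and $\int_{B_2}q\,dx\le Cr^2g(B_2)$. On $B_1$ we have $k_r*g\ge cr^{2-d}g(B_2)$. Consequently

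$$\int_{B_2}q\,dx+\int_{B_1}|h|\,dx\le C\varepsilon^{-d}a .$$

Let $m(s)$ be the mean of $h^2$ over $B(x',s)$. Then $m\le1$ and $m(\varepsilon)\le C\varepsilon^{-2d}a$. Expansion in spherical harmonics shows that $m$ is a power series with nonnegative coefficients, so $\log m$ is convex in $\log s$. Hence

$$m(r/4)\le m(\varepsilon)^\theta,\qquad\theta=\frac{\log2}{\log(r/2\varepsilon)}\ge2r .$$

Since $B_0\subset B(x',r/4)$, we get $\int_{B_0}|h|\,dx\le m(r/4)^{1/2}\le(C\varepsilon^{-2d}a)^r$. Together with the bound on $q$ this proves (4.5).

*Step 3: Summation.* Distinguishing the cases $a\le P^{-4/r}$ and $a>P^{-4/r}$, and then using (4.4), we find

$$a^r\le P^{-4}(1+P^{4/r}a)\le P^{-4}(1+A_t+I_t).$$

Thus $\int_{B_0}\rho|v|\,dx\le C\varepsilon^{-d}e^{-3\kappa}(1+A_t+I_t)$. We cover $E_t$ by at most $C\varepsilon^{-d}$ such balls and use (4.2) on $G\setminus E'$. Since $\varepsilon^{-2d}\le\kappa$ by (2.2), we obtain $A_t\le Ce^{-2\kappa}(1+A_t+I_t)$. The assertion follows. □

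*Proof of Theorem 4.1.* Fix $t\in(0,\frac12)$. On $G\setminus G_t$ we have $\max\{M_rU,\sqrt r\}\le2t$ by uniform continuity. There the integrand of $R(U)$ is at most $2\psi(2t)$, and that of $R(u)$ is nonnegative. By (4.1) and (4.3),

$$I_t\le2A_t+C\psi(2t).$$

Proposition 4.1 gives first $I_t\le C\psi(2t)$ and then $A_t\le Ce^{-\kappa}\psi(2t)$. Hence

$$\int_{G_{2t}}|v|\,dx\le Ce^{-\kappa}.\tag{4.6}$$

Let $\bar u\in\mathcal K$ be an $L^2$ limit of approximate solutions along a sequence $\delta\to0$. By (4.6), $\bar u=U$ almost everywhere in $G\setminus D^*$. Both functions are subharmonic, so they agree everywhere in this set. For small $t$ the set $\{U\le t\}$ is compact in $G$, and the maximum principle gives $\bar u\le t$ on it. Thus $\bar u=0$ on $D^*$. So $\bar u=U$ on $G$, and therefore on $\hat\Omega$.

By compactness $u_\delta\to U$ in $L^2$. As the masses are bounded, $g\overset{*}{\rightharpoonup}g^*$. The continuity of $U$ and the symmetry of $\mathcal G$ now give

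$$\int U\,dg\to0,\qquad\int u\,dg^*=\int u_0\,dg^*-\int(u_0-U)\,dg\to0 .$$

Convergence in $H^1$ follows from (3.1).

For fixed small $r'$ we have $M_ru\le M_{r'}u\to M_{r'}U$ uniformly on $E$. Letting $r'\to0$ shows that $\limsup\max_E(M_ru-U)\le0$. For the lower bound let $x\in E$. If $U(x)\le3t$, then $M_ru(x)-U(x)\ge-3t$. Otherwise $B(x,r)\subset G_{2t}$, and (4.6) gives $|M_ru(x)-U(x)|\le Cr^{-d}e^{-\kappa}\to0$. Since $t$ is arbitrary, the convergence is uniform.

Finally, $D^*\subset D_{\delta,\tau}\subset\{U\le2\tau\}$ for small $\delta$, and the compact sets $\{U\le2\tau\}$ decrease to $D^*$ as $\tau\to0$. □

## 5. Rate of convergence

**Theorem 5.1.** *Assume (H) and let $D^*\in\mathcal S$ be smooth. For every $s>0$ there are $C_s,\delta_s>0$, depending on $D^*$, such that for $\delta<\delta_s$ every approximate solution satisfies*

$$\|u_\delta-U\|_{H^1(\hat\Omega)}\le C_s|\log\delta|^{-s}.$$

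*Moreover, with $\tau=|\log\delta|^{-s}$,*

$$D^*\subset\{x\in E:M_{\tau^2}u_\delta(x)\le\tau\}\subset\{x:\operatorname{dist}(x,D^*)\le C_s\tau\}.$$

**Corollary 5.1.** *If, in addition, $|\nabla U|$ is bounded away from zero on $G\setminus D^*$, then the same conclusions hold with $R(u)=\int_G\Psi(u)\,dx$ in (2.1). This applies to Example 2.1 with $b=1$ and $\gamma\in C^\infty(\mathbb R/2\mathbb Z)$.*

For the proofs let $D^*$ be smooth, and fix open sets with

$$D^*\subset V_1\Subset V\subset G,\qquad|\nabla U|\ge c\ \text{ on }V\setminus D^* .$$

Such sets exist by Hopf's lemma. We need a Carleman estimate with two large parameters, of the type used in [13]. Its proof is given in the appendix.

**Lemma 5.1.** *For small $\delta$ we have $\|\rho\xi\|_{L^2}\le\|\rho\Delta\xi\|_{L^2}$ for all $\xi\in C_c^\infty(V\setminus D^*)$.*

**Proposition 5.1.** *For every integer $s\ge1$, small $\delta$ and all $u\in\mathcal K$,*

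$$\int_G\rho v\,dx\ge\int_{D^*}u\,dx+c\int_{V_1}U^2\,dg-C\kappa^{-s}-C\int_{G\setminus V_1}\rho|v|\,dx.\tag{5.1}$$

*Proof.* We construct the function $W$ announced in the introduction.

*Step 1: An approximate solution of $\Delta w=\rho$.* We use a progressing wave expansion [10] with phase $U$. Put $\Psi_0=\psi$ and $\Psi_{j+1}(t)=\int_0^t\Psi_j$. Repeated integration of $\kappa\psi\le\psi'$ gives $0\le\Psi_{j+1}\le\Psi_j/\kappa$ on $[0,1]$. From $\psi\ge1$ and $\psi'\le\kappa^2\psi$ we get

$$\Psi_2(t)\ge t^2/2\ \text{ on }[0,1],\qquad\Psi_2(t)\ge c\kappa^{-4}\psi(t)\ \text{ on }[\kappa^{-2},1].\tag{5.2}$$

On $V\setminus D^*$ define

$$a_{-1}=0,\qquad a_0=|\nabla U|^{-2},\qquad a_j=-a_0\,(2\nabla a_{j-1}\cdot\nabla U+\Delta a_{j-2})\quad(j\ge1).$$

These functions are independent of $\delta$ and bounded together with their derivatives. Let $n=s+d+3$ and $w=\sum_{j=0}^na_j\Psi_{j+2}(U)$. Since $\Delta U=0$, the recursion gives

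$$F:=\Delta w-\rho=(2\nabla a_n\cdot\nabla U+\Delta a_{n-1})\Psi_{n+1}(U)+(\Delta a_n)\Psi_{n+2}(U).$$

Consequently

$$|F|\le C\kappa^{-n-1}\rho,\qquad w\ge c\Psi_2(U),\qquad|w|+|\nabla w|\le C\rho.\tag{5.3}$$

*Step 2: Removal of the remainder.* The remainder $F$ is small only relative to $\rho$, so it must be removed where $\rho$ is large. By Lemma 5.1 the functional $\rho\Delta\xi\mapsto\int F\xi\,dx$ is well defined on a subspace of $L^2(V\setminus D^*)$ and has norm at most $\|F/\rho\|_{L^2}$. The Riesz representation theorem gives a function $w_1$ with

$$\Delta w_1=F\ \text{ in }V\setminus D^*,\qquad\|w_1/\rho\|_{L^2}\le C\kappa^{-n-1}.$$

Fix $\chi\in C_c^\infty(V)$ with $\chi\ge0$ and $\chi=1$ on $V_1$. If $x\in\operatorname{supp}\chi$ and $U(x)\ge\kappa^{-2}$, then $B(x,c\kappa^{-2})\subset V\setminus D^*$. By (2.3), $\rho$ varies by a bounded factor on this ball. At such points the interior estimates for Poisson's equation yield

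$$|w_1|+\kappa^{-2}|\nabla w_1|\le C\kappa^{d-n-1}\rho=C\kappa^{-s-4}\rho.\tag{5.4}$$

*Step 3: Cutoff.* Let $\chi_0=\phi(\kappa^2U)$, where $\phi$ is smooth, $0\le\phi\le1$, $\phi=0$ on $[0,1]$ and $\phi=1$ on $[2,\infty)$. Put $W=\chi(w-\chi_0w_1)$ on $V\setminus D^*$ and $W=0$ elsewhere. Since $w$ and $\nabla w$ vanish on $\partial D^*$, the function $W$ is of class $C^{1,1}$ and has compact support.

By (5.2) and (5.4), $|\chi_0w_1|\le C\kappa^{-s}\Psi_2(U)$ on $\operatorname{supp}\chi$. Hence $W\ge0$ everywhere, and $W\ge cU^2$ on $V_1$. Furthermore,

$$\Delta(w-\chi_0w_1)-\rho=(1-\chi_0)F-2\nabla\chi_0\cdot\nabla w_1-w_1\Delta\chi_0 .$$

The right side is supported in $\{U\le2\kappa^{-2}\}\subset V_1$, where $\rho\le e^2$. By (5.3) and (5.4) it is bounded by $C\kappa^{-s}$. Thus

$$|\Delta W-\rho|\le C\kappa^{-s}\ \text{ on }V_1\setminus D^*,\qquad|\Delta W-\rho|\le C\rho\ \text{ on }G\setminus V_1 .$$

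On $D^*$ we have $\rho v=u$. Finally,

$$\int v\,\Delta W\,dx=\int W\,d(g-g^*)=\int W\,dg\ge c\int_{V_1}U^2\,dg .$$

These relations imply (5.1). □

*Proof of Theorem 5.1.* Let $t=\sqrt r$ and $x\in G\setminus G_t$. If $\operatorname{dist}(x,D^*)>r$, then $M_rU(x)=U(x)\le\sqrt r$. Otherwise $M_rU(x)\le Cr\le\sqrt r$. So on $G\setminus G_t$ the second integrand of $R(U)$ takes its least possible value. From (4.1), (4.3) and the convexity of $\Psi$ we obtain

$$2\delta\ge\int_G\rho v\,dx+I_t-A_t .$$

We insert (5.1), note that $G\setminus V_1\subset G_t$, and apply Proposition 4.1 in case (b). For every integer $s\ge1$ this gives

$$\int_{D^*}u\,dx+\int_{V_1}U^2\,dg+I_t\le C\kappa^{-s}.$$

For $x\in E\setminus V_1$ we have $B(x,r)\subset G_t$. Hence $I_t\ge cr^2e^\kappa g(E\setminus V_1)\ge g(E\setminus V_1)$, and therefore

$$\int_{D^*}u\,dx+\int U^2\,dg\le C\kappa^{-s}.\tag{5.5}$$

By the Cauchy–Schwarz inequality, $\int U\,dg\le C\kappa^{-s/2}$. The measure $g^*$ has a bounded density on $\partial D^*$, and $0\le u\le1$. The trace inequality thus gives

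$$\int u\,dg^*\le C\|u\|_{L^2(D^*)}^{1/2}\|u\|_{H^1(\hat\Omega)}^{1/2}\le C\kappa^{-s/4}.$$

Since $s$ is arbitrary and $\kappa=|\log\delta|^{1/2}$, the first assertion follows from (3.1) and Poincaré's inequality.

Applying the first assertion with a larger exponent, we find on $E$

$$|M_{\tau^2}u-U|\le C\tau^2+C\tau^{-2d}\|v\|_{L^1}\le\tau .$$

Both inclusions follow, because $U$ is comparable to $\operatorname{dist}(\cdot,D^*)$. □

*Proof of Corollary 5.1.* The estimates (4.1) and (4.2) remain valid, and now $2\delta\ge\int_G\rho v\,dx$. Take $V=G$ and $V_1\supset E$. Then (5.1) and (4.2) give (5.5), and the rest of the proof is unchanged.

In Example 2.1 with $b=1$, the function $\partial_1U$ is harmonic in $\{\gamma(x_2)<x_1<1\}$. By Hopf's lemma it is positive on both boundary curves, so it has a positive lower bound. □

**Remark 5.1.** No method has a Hölder rate uniformly on bounded subsets of $C^\infty$. In Example 2.1 take $b=1$ and the walls $\gamma_\pm=\nu/2\pm e^{-\sqrt k}\cos k\pi x_2$, for large integers $k$. They are bounded in every $C^m$, and the Hausdorff distance of the obstacles is of order $e^{-\sqrt k}$. The two states have period $2/k$ in $x_2$ and are translates of each other. Their difference therefore contains only frequencies of modulus at least $k\pi$, and the data differ by $O(e^{-k\pi(\sigma-\nu)})$.

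## 6. Failure of fixed penalties

In ordinary Tikhonov regularization only the factor in front of the penalty depends on the noise level. The following result explains why we let the integrand vary as well.

**Theorem 6.1.** *Consider Example 2.1 with $b=1$. Let $\Theta\in C^1[0,1]$ be convex with $\Theta'(0)>0$. Then there is a smooth wall $\gamma$ such that the minimizers $u_\alpha$ of*

$$\|Tu-TU\|^2+\alpha\int_G\Theta(u)\,dx$$

*over $\mathcal K$ satisfy $\inf_{\alpha>0}\|u_\alpha-U\|_{L^1}>0$.*

*Proof.* Put $t=\nu/4$ and let $\varepsilon>0$ be small. Choose a smooth even $\gamma$ with $0<\gamma\le\nu/2$ and $\gamma(\frac12)<t/4$, such that $\gamma=\nu/2$ on $[0,1]\setminus(\frac12-\varepsilon,\frac12+\varepsilon)$. The obstacle $D^*$ then has a narrow groove.

It suffices to find $\bar u\in\mathcal K$ with $T\bar u=TU$ and $\int_G\Theta(\bar u)<\int_G\Theta(U)$, because then $\int_G\Theta(u_\alpha)\le\int_G\Theta(\bar u)$ for all $\alpha$. Suppose that no such $\bar u$ exists.

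Let $V=\{U<t\}$ and $V^+=V\setminus\operatorname{int}D^*$. The maximum principle gives $|x_1|-\nu/2\le U\le|x_1|$, so that $\{|x_1|<t\}\subset V\Subset\operatorname{int}E$. Let $\mathcal X$ be the space of functions on $V^+$ that are smooth up to $\partial D^*$ and have compact support in $V^+$.

For $0<t'<t$ the space $\mathcal X$ contains $\zeta(U)$, where $\zeta$ is smooth, $\zeta''>0$ on $[0,t')$ and $\zeta=0$ on $[t',\infty)$. This function is positive on $\partial D^*$. Its Laplacian $\zeta''(U)|\nabla U|^2$ is positive where $U<t'$, by the proof of Corollary 5.1.

*Step 1: If $\xi\in\mathcal X$, $\Delta\xi\ge0$ and $\xi\ge0$ on $\partial D^*$, then $\int_{V^+}\Theta'(U)\xi\,dx\ge0$.* After adding a small multiple of $\zeta(U)$ we may assume $\xi>0$ on $\partial D^*$. Extend $\xi$ into $D^*$ by

$$\xi(\pi(x))\,\big(1-n\operatorname{dist}(x,\partial D^*)\big)_+^3,$$

where $\pi$ is the nearest point projection onto $\partial D^*$. For large $n$ the extension is subharmonic in $\operatorname{int}D^*$. The density of $g^*$ has a positive lower bound, so $U+h\xi\in\mathcal K$ for small $h>0$. This function has the same data as $U$. Hence $\int_G\Theta'(U)\xi\,dx\ge0$, and we let $n\to\infty$.

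*Step 2: A dual solution.* By Step 1 the functional

$$(\Delta\xi,\xi|_{\partial D^*})\mapsto\int_{V^+}\Theta'(U)\xi\,dx$$

is well defined and positive on a subspace of $C_c(V^+)\times C(\partial D^*)$. The functions $\zeta(U)$ show that every element of this product is majorized by an element of the subspace. By the M. Riesz extension theorem, the functional is represented by nonnegative Radon measures $w$ on $V^+$ and $\lambda$ on $\partial D^*$.

Extend $w$ by zero. Testing with $C_c^\infty(V)$ gives $\Delta w=\Theta'(U)1_{V^+}-\lambda$. Thus $w$ is a nonnegative locally integrable function that vanishes in $\operatorname{int}D^*$ and satisfies $\Delta w\le\Theta'(1)$ in $V$. In $V\setminus D^*$ it is continuous and satisfies $\Delta w\ge\Theta'(0)$.

*Step 3: Contradiction.* We use the growth and nondegeneracy arguments for the obstacle problem [7]. If $\bar B(x_0,s)\subset V$, then $M_sw(x_0)\le\Theta'(1)s^2/8$ for $x_0\in\operatorname{int}D^*$, and by continuity also for $x_0\in D^*$.

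Let $p=(t/4,\frac12)\notin D^*$ and $B=B(p,t/4)$. A point $x\in\bar B\setminus D^*$ has distance $s\le\varepsilon$ from $D^*$. If $x_0\in D^*$ is a nearest point, then

$$w(x)\le M_sw(x)\le4M_{2s}w(x_0)\le2\Theta'(1)s^2 .$$

Hence, for small $\varepsilon$, the subharmonic function $w-\Theta'(0)|x-p|^2/4$ has negative boundary values on all of $\partial(B\setminus D^*)$. It is nonnegative at $p$, which contradicts the maximum principle. □

## 7. Appendix

*Proof of Lemma 3.1.* Let $u=u_0-\mathcal Gg\in\mathcal K$. By Lusin's theorem and the continuity principle for potentials [4], there are restrictions $g_n$ of $g$ to compact sets such that $\mathcal Gg_n$ is continuous and $(g-g_n)(E)\to0$. The functions $u_0-(1-\frac1n)\mathcal Gg_n\ge u_0/n$ converge to $u$ in $L^2$. So we may assume that $u$ is continuous and positive.

Split $g$ by a fine partition of unity. The potentials of the pieces are lower semicontinuous and have a continuous sum, so each is continuous. Translate each piece slightly into $\operatorname{int}E$ and mollify it. The Green function differs from the fundamental solution by a smooth function near $E\times E$, so the potentials change uniformly by arbitrarily little. Adding a small bump if necessary, we may thus assume that $0\ne g\in C_c^\infty(\operatorname{int}E)$ and $u>0$.

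Now $-\Delta u+qu=0$, with $0\le q=g/u\in C_c^\infty(\operatorname{int}E)$. We use the following homogenization result, whose construction is local [11]. There are finite unions $D_n$ of disjoint small closed balls, lying in shrinking neighborhoods of $\operatorname{supp}q$, with this property: for every right side in $H^{-1}$, the solutions of the homogeneous Dirichlet problem for $-\Delta$ in $\hat\Omega\setminus D_n$, extended by zero, converge weakly in $H_0^1(\hat\Omega)$ to the solution for $-\Delta+q$.

For large $n$ we have $D_n\in\mathcal S$. Subtracting a smooth extension of $b$ that vanishes near $E$, we conclude that $u_{D_n}\to u$ in $L^2$. □

*Proof of Lemma 5.1.* Put $\Phi=\kappa e^{\beta U}\ge\kappa$ and $\zeta=\rho\xi$. Then $\rho\Delta\xi=L_1\zeta+L_2\zeta$, where

$$L_1=\Delta+|\nabla\Phi|^2,\qquad L_2=-2\nabla\Phi\cdot\nabla-\Delta\Phi .$$

Integration by parts gives

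$$2(L_1\zeta,L_2\zeta)=\int4\Phi''(\nabla\zeta,\nabla\zeta)+\big(4\Phi''(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)\zeta^2\,dx .$$

We have $\nabla\Phi=\beta\Phi\nabla U$, $\Phi''=\beta^2\Phi\,\nabla U\otimes\nabla U+\beta\Phi U''$ and $|\Delta^2\Phi|\le C\beta^4\Phi$. Since $|\nabla U|\ge c$ and both $\beta$ and $\kappa$ are large,

$$\|\rho\Delta\xi\|_{L^2}^2\ge\|L_1\zeta\|_{L^2}^2+c\int\beta^4\Phi^3\zeta^2\,dx-C_1\int\beta\Phi|\nabla\zeta|^2\,dx .$$

Another integration by parts and Young's inequality yield

$$\begin{aligned}\int\beta\Phi|\nabla\zeta|^2\,dx&=-\int\beta\Phi\zeta L_1\zeta\,dx+\int\beta\big(\Phi|\nabla\Phi|^2+\tfrac12\Delta\Phi\big)\zeta^2\,dx\\&\le C_1^{-1}\|L_1\zeta\|_{L^2}^2+C\int\beta^3\Phi^3\zeta^2\,dx .\end{aligned}$$

Hence $\|\rho\Delta\xi\|_{L^2}^2\ge(c\beta^4-C\beta^3)\int\Phi^3\zeta^2\,dx\ge\|\zeta\|_{L^2}^2$ for small $\delta$. □

## References

[1] G. S. Alberti, R. Petit and S. Sanna: *A convex lifting approach for the Calderón problem*, arXiv:2507.00645 (2025)

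[2] G. Alessandrini, E. Beretta, E. Rosset and S. Vessella: *Optimal stability for inverse elliptic boundary value problems with unknown boundaries*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. **29** (2000), 755–806

[3] G. Alessandrini, L. Rondi, E. Rosset and S. Vessella: *The stability for the Cauchy problem for elliptic equations*, Inverse Problems **25** (2009), 123004

[4] D. H. Armitage and S. J. Gardiner: *Classical Potential Theory*, Springer, London (2001)

[5] L. Bourgeois and J. Dardé: *A quasi-reversibility approach to solve the inverse obstacle problem*, Inverse Probl. Imaging **4** (2010), 351–377

[6] G. Buttazzo and G. Dal Maso: *Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions*, Appl. Math. Optim. **23** (1991), 17–49

[7] L. A. Caffarelli: *The obstacle problem revisited*, J. Fourier Anal. Appl. **4** (1998), 383–402

[8] F. Caubet, M. Dambrine and J. Dardé: *On the penalization by the perimeter in shape optimization applied to Dirichlet inverse obstacle problem*, ESAIM Control Optim. Calc. Var. **32** (2026), article 7

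[9] M. Chipot and G. Dal Maso: *Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem*, Adv. Math. Sci. Appl. **1** (1992), 47–81

[10] R. Courant and D. Hilbert: *Methods of Mathematical Physics, Vol. II*, Interscience, New York (1962)

[11] G. Dal Maso and A. Malusa: *Approximation of relaxed Dirichlet problems by boundary value problems in perforated domains*, Proc. Roy. Soc. Edinburgh Sect. A **125** (1995), 99–114

[12] K. Deckelnick, P. J. Herbert and M. Hinze: *Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space*, arXiv:2603.02812 (2026)

[13] A. V. Fursikov and O. Yu. Imanuvilov: *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University (1996)

[14] B. Harrach: *The Calderón problem with finitely many unknowns is equivalent to convex semidefinite optimization*, SIAM J. Math. Anal. **55** (2023); arXiv:2203.16779

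[15] M. V. Klibanov: *Global convexity in a three-dimensional inverse acoustic problem*, SIAM J. Math. Anal. **28** (1997), 1371–1388

[16] K. Kunisch and G. Peichl: *Shape optimization for mixed boundary value problems based on an embedding domain method*, Dynam. Contin. Discrete Impuls. Systems **4** (1998), 439–478

[17] Y.-H. Lin, G. Nakamura, R. Potthast and H. Wang: *Duality between range and no-response tests and its application for inverse problems*, Inverse Probl. Imaging **15** (2021), 367–386
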